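# POWERED LEAST PRODUCT RELATIVE ERROR SUBSAMPLING FOR FUNCTIONAL MULTIPLICATIVE MODEL AND ITS EXACT MINIMAX EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The functional multiplicative model is preserved when the response is raised to a power, but the least product relative error (LPRE) estimator is not. We ask which power should be used when only $r$ of $n$ observations are kept. For symmetric log-concave log-errors, the efficiency of optimal subsampling increases with the power, so LPRE overtakes least squares even where the latter is maximum likelihood. We then find the minimax risk, including its constant, over all estimators and a broad class of adaptive, response-dependent subsampling schemes. A power proportional to a tail hazard rate attains the minimax rate. For lognormal errors, the effective sample size is of order $r$ for any fixed power, $r\log(n/r)$ for the best power, and $2r\log(n/r)$ for the best scheme. A capped LPRE criterion closes the last gap without knowledge of the error distribution.

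*Key words and phrases:* Functional multiplicative model, hazard rate, least product relative error, optimal subsampling, Pinsker constant

## 1. Introduction

Positive responses are often recorded together with curves, in samples too large to fit in full. A standard model for such data is
$$
y=\exp(\langle X,\beta\rangle)\,\epsilon,\qquad \langle X,\beta\rangle=\int_0^1X(t)\beta(t)\,\mathrm dt, \tag{1.1}
$$
where $\beta$ is an unknown slope and $\epsilon>0$ is the error.

Chen et al. (2016) introduced the LPRE loss $y/\hat y+\hat y/y-2$ for scalar covariates. Yan and Li (2023) brought it to model (1.1) and derived A- and L-optimal subsampling probabilities. Now $y^\gamma$ also follows (1.1), with slope $\gamma\beta$. Fitting $y^\gamma$ and dividing by $\gamma$ has no effect on least squares (LS) for $\log y$, but it changes both the LPRE estimator and its optimal probabilities. Which power is best, and how close does it come to the best possible use of $r$ observations?

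Work on optimal subsampling usually fixes the loss and optimizes the probabilities, which improves the constant in a variance of order $1/r$. Examples are Wang, Zhu and Ma (2018) for logistic regression, Liu, You and Cao (2021) for functional regression, and Vayness and Sangnier (2026) for kernel methods. Wang and Kim (2022) improved the estimator for given probabilities, and Wang and Xi (2026) analyzed the second-order cost of the pilot. For selection by covariates alone, Wang, Yang and Stufken (2019) and Kolossov, Montanari and Tandon (2023) obtained larger gains.

Several ideas used below are known. Keeping extreme responses or residuals appears in genetics (Lander and Botstein (1989)), streaming regression (Berberidis, Kekatos and Giannakis (2016)) and two-phase designs (Tao, Zeng and Lin (2020)). Zheng and Gastwirth (2000) studied the Fisher information in parts of an ordered sample, and Kao, Xu and Zhang (2024) tuned the exponent of an $L_p$ loss for full data. The exact minimax risk of functional linear regression with full data and Gaussian errors is due to Meister (2011), building on Pinsker (1980). We know of no published counterpart for response-dependent subsampling.

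We show that LPRE subsampling of $y^\gamma$ has effective sample size at least of order $r\gamma^2$, for powers up to a fixed fraction of the hazard rate of $|\log\epsilon|$ at its upper $r/n$ quantile. We then prove that the minimax risk is Pinsker's risk at sample size $nI(r/n)$, where $I(q)$ is the Fisher information carried by the most extreme fraction $q$ of the errors. The lower bound allows any number of adaptive passes through the data.

Section 2 studies the powered estimator and the choice of power. Section 3 gives the minimax theory, and Section 4 gives examples. All proofs are in the Supplementary Materials below.

## 2. Powered LPRE subsampling

### 2.1 Estimation

Let $W_i=(X_i,y_i)$, $i\le n$, be independent copies from (1.1). Write
$$
u=\log\epsilon,\qquad q=r/n,\qquad M(\gamma)=\mathrm E\cosh(\gamma u),\qquad \|g\|_\Gamma^2=\mathrm E\langle X,g\rangle^2 .
$$
Let $\boldsymbol B(t)$ be a vector of $d$ basis functions, such as B-splines, let $\boldsymbol B_i=\langle X_i,\boldsymbol B\rangle$, and let $\boldsymbol D\succeq0$ be a penalty matrix. The estimator depends only on the span of the basis and the penalty on that span, so we normalize $\mathrm E\boldsymbol B_i\boldsymbol B_i^T=\boldsymbol I$.

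Take a pilot $\beta_0$, a loss $\rho$ and a function $\pi$ with values in $(0,1]$.

1. **Sampling.** Put $\tilde u_i=\log y_i-\langle X_i,\beta_0\rangle$. Keep the observations independently with probabilities $\pi_i=\pi(\tilde u_i)$, and let $R_i$ indicate that observation $i$ is kept.
2. **Estimation.** Set $\tilde\beta=\boldsymbol B^T\tilde{\boldsymbol\theta}$, where $\tilde{\boldsymbol\theta}$ minimizes
$$
L^*(\boldsymbol\vartheta)=\frac1{nA}\sum_{i=1}^n\frac{R_i}{\pi_i}\rho(\log y_i-\boldsymbol B_i^T\boldsymbol\vartheta)+\frac12\boldsymbol\vartheta^T\boldsymbol D\boldsymbol\vartheta .
$$

Here $A=\mathrm E\rho''(u)$ only fixes the scale of the penalty. If there is no unique minimizer, set $\tilde{\boldsymbol\theta}=0$.

At log-residual $x$, the LPRE loss of $y^\gamma$ is $2\cosh(\gamma x)-2$. This leads to the *powered design*
$$
\rho(x)=\cosh(\gamma x),\qquad \pi(x)=\min\{1,\ q\cosh(\gamma x)/M(\gamma)\}. \tag{2.1}
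$$
Compared with the probabilities of Yan and Li (2023), we replace $|\sinh|$ by $\cosh$, which keeps the weights bounded, and we drop the covariate factor. We also use the *capped design*
$$
\rho(x)=\log\{1+\omega\cosh(\gamma x)\},\qquad \pi(x)=\frac{\omega\cosh(\gamma x)}{1+\omega\cosh(\gamma x)},\qquad \omega>0. \tag{2.2}
$$
This convex loss follows the LPRE loss where $\pi$ is small and becomes linear where $\pi$ is near one. It was used for another purpose by Dekel, Shalev-Shwartz and Singer (2005).

### 2.2 Theoretical properties of $\tilde\beta$

Define the effective sample size
$$
N(\rho,\pi)=\frac{nA^2}{\mathrm E\{\rho'(u)^2/\pi(u)\}}.
$$
It equals $r/\mathrm{Var}(u)$ for LS with uniform sampling. Also put
$$
\boldsymbol\theta=\mathrm E(\langle X_i,\beta\rangle\boldsymbol B_i),\qquad \boldsymbol\theta_D=(\boldsymbol I+\boldsymbol D)^{-1}\boldsymbol\theta,\qquad \sigma=\|\beta-\boldsymbol B^T\boldsymbol\theta_D\|_\Gamma+\gamma^{-1}\sqrt{d/r}.
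$$
In the following conditions $C_0$, $p\ge2$ and $\nu>0$ are constants, while the design, basis and penalty may vary with $n$.

- **(H.1)** $X=\sum_j\kappa_j^{1/2}Z_j\phi_j$, where $\{\phi_j\}$ is an orthonormal basis of $L^2[0,1]$ and the $\kappa_j>0$ are summable. The $Z_j$ are independent and uniformly sub-Gaussian, with mean zero and variance one.
- **(H.2)** $u$ is independent of $X$ and has a symmetric log-concave density $f$.
- **(H.3)** $\rho$ is even, $\rho''>0$, and $\log\rho''$ and $\log\pi$ are $2\gamma$-Lipschitz. With $w=(\rho''+\gamma|\rho'|)/A$, we have $\mathrm E\pi(u)\le C_0q$ and $\mathrm E\{w(u)^p\pi(u)^{1-p}\}\le C_0q^{1-p}$.
- **(H.4)** $\beta_0$ is nonrandom, $\gamma\|\beta_0-\beta\|_\Gamma\le n^{-\nu}$, and $\gamma\sigma\sqrt d\le n^{-4\nu}$.

**Remark 1.** Theorem 3 verifies (H.3) for both designs. A pilot computed from separate observations is handled by conditioning.

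**Theorem 1.** *Under (H.1)–(H.4),*
$$
\tilde{\boldsymbol\theta}=(\boldsymbol I+\boldsymbol D)^{-1}(\boldsymbol\theta+\boldsymbol\xi)+\boldsymbol\Delta,
$$
*where $\mathrm E\boldsymbol\xi=0$ and*
$$
\|N(\rho,\pi)\,\mathrm{Cov}(\boldsymbol\xi)-\boldsymbol I\|_{\rm op}\le Cn^{-\nu},\qquad \mathrm P(\|\boldsymbol\Delta\|>Cn^{-\nu}\sigma)\le Cn^{-\nu p}.
$$
*The constant $C$ depends only on $C_0,p,\nu$ and the sub-Gaussian constant.*

### 2.3 Choice of the power

When $M(2\gamma)<\infty$, let $N_\gamma$ be the supremum of $N(\rho,\pi)$ over $\mathrm E\pi(u)\le q$ for $\rho(x)=\cosh(\gamma x)$. Let $N_0$ be the same quantity for LS. Put
$$
G(x)=\mathrm P(|u|>x),\qquad G(x_q)=q,\qquad h(q)=2f(x_q)/q .
$$
Thus $h(q)$ is the hazard rate of $|u|$ at its upper $q$ quantile.

**Theorem 2 (Fixed power).** *Assume (H.2), and fix $\gamma\ge0$ with $M(2\gamma)<\infty$. As $q\to0$,*
$$
\frac{N_\gamma}r\to\bar h(\gamma)^2,\qquad \bar h(\gamma)=\frac{\int_0^\infty 2f(x)\cosh(\gamma x)\,\mathrm dx}{\int_0^\infty G(x)\cosh(\gamma x)\,\mathrm dx}.
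$$
*The function $\bar h$ is strictly increasing unless $f$ is a Laplace density, in which case it is constant.*

**Remark 2.** For probabilities proportional to $|\rho'(u_i)|g(X_i)$, the population sandwich variance is $r^{-1}\bar h(\gamma)^{-2}\,\mathrm E(g)\,\mathrm E(\boldsymbol B_i\boldsymbol B_i^T/g)$. The same ordering therefore holds for the A- and L-optimal probabilities.

The power can also grow with $n/r$.

**Theorem 3 (Growing power).** *Assume (H.2) and write $h=h(q)$.*

*(1) If $\gamma=\alpha h$ for a constant $0<\alpha\le1/4$, design (2.1) has $N\ge r\gamma^2/11$. It satisfies (H.3) whenever $2\le p<1/\alpha$.*

*For the remaining parts, let $q\to0$ and let $h(\cdot)$ be slowly varying at zero.*

*(2) If $\gamma=\alpha h$ for a constant $0<\alpha<1/2$, design (2.1) has $N\ge\{\alpha^2-o(1)\}rh^2$. It satisfies (H.3) with $p=2$.*

*(3) If $f(x)\propto\exp(-|x|^k/k)$ with $k>1$ and $1/k+1/l=1$, then*
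$$
\frac{\sup_\gamma N_\gamma}{rh^2}\to\Big(\frac{l-1}{2^l-2}\Big)^{2/l}.
$$
*Design (2.1) comes arbitrarily close to this limit.*

*(4) If $\gamma/h\to1$ and $\mathrm E\pi(u)/q\to1$, design (2.2) has $N\ge\{1-o(1)\}rh^2$. It satisfies (H.3) for every $p$.*

Section 3 shows that $rh^2$ is asymptotically the best possible effective sample size under slow variation. The best power therefore has efficiency at least $1/4$. By part (3), the efficiency is exactly $1/2$ for lognormal errors, and letting $k\downarrow1$ shows that $1/4$ cannot be improved.

## 3. Optimal subsampling

### 3.1 Screening schemes and a lower bound

Some restriction on the selection rule is necessary, since an arbitrary rule could encode the full-data estimator in the selected indices. We require that each discarded observation is discarded by a test involving only itself and the retained observations.

Formally, a *screening scheme of size $r$* uses the data and an independent seed $U$ to output a list $\mathcal S$ of at most $r$ indices, with repetitions allowed. For every value of $U$ and every list $S$, there must be measurable $\{0,1\}$-valued functions such that
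$$
1\{\mathcal S=S\}=g_S(W_S)\prod_{i\notin S}g_{S,i}(W_S,W_i). \tag{3.1}
$$
An estimator is any function of $(U,\mathcal S,W_{\mathcal S})$.

For example, at each step give observation $i$ a priority depending on $i$, $W_i$, $U$ and everything retained so far. Retain the observation with the smallest priority, breaking ties by index, and stop after $r$ steps or when all priorities are infinite. Each comparison involves at most one discarded observation, so (3.1) holds. This covers Poisson sampling and the selection of extremes. Priorities $E_i/g(W_i)$, with fresh exponential variables $E_i$, give weighted sampling with replacement. In particular, the two-step algorithm of Yan and Li (2023) is a screening scheme.

Put $s=-f'/f$, $\beta_j=\langle\beta,\phi_j\rangle$, and
$$
I(q)=\mathrm E\{s(u)^2;\ |u|>x_q\},\qquad N_*=nI(r/n).
$$
We need three more conditions.

- **(H.5)** $\kappa_j\sim j^{-2a}$ with $a>1/2$, and $\beta\in\Theta=\{\sum_jj^{2b}\beta_j^2\le L\}$ with $b,L>0$. Also, $n^{c_0}\le r\le n$ for some $c_0>0$.
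- **(H.6)** $f$ is absolutely continuous, $I(1)<\infty$, and $\sup_qI(\tau q)/I(q)\to0$ as $\tau\to0$.
- **(H.7)** $a+b>1$ and $h(r/n)=O(r^{1/4})$.

**Remark 3.** Slow variation of $h$ implies (H.6) and, under (H.5), the hazard bound in (H.7). Under (H.6) alone, that bound holds whenever $r\ge n^{2/3}$. Both facts follow from Section S.1.

Let $\mathfrak M(n,r)$ be the infimum of $\sup_{\beta\in\Theta}\mathrm E\|\hat\beta-\beta\|_2^2$ over all screening schemes and estimators. For $N>0$, Pinsker's weights and risk are defined by
$$
\ell_j=(1-\mu j^b)_+,\qquad \sum_j\frac{j^b\ell_j}{\kappa_j}=N\mu L,\qquad \mathcal R(N)=\frac1N\sum_j\frac{\ell_j}{\kappa_j}. \tag{3.2}
$$
Write $m=2a+2b+1$. Riemann sums show that the number of positive weights is $d\asymp N^{1/m}$ and that
$$
\mathcal R(N)\sim\frac{(Lm)^{(2a+1)/m}}{2a+1}\Big(\frac b{2a+b+1}\Big)^{2b/m}N^{-2b/m}.
$$

**Theorem 4 (Lower bound).** *Under (H.1), (H.2), (H.5) and (H.6),*
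$$
\mathfrak M(n,r)\ge\{1-o(1)\}\,\mathcal R(N_*).
$$

### 3.2 Tuning parameters selection

Let $r_0=\lceil r/\log n\rceil$ and $n_0=\lceil r_0/q\rceil$. The following steps use disjoint batches of observations.

1. **Pilot.** Retain $r_0$ observations. Set $\beta_0=\sum_{j\le\lceil r_0^{1/3}\rceil}\kappa_j^{-1/2}\hat\theta_j\phi_j$, where $\hat\theta_j$ is the average of $Z_{ij}\log y_i$.
2. **Power and cap, for design (2.2) only.** From $n_0$ observations, retain the $r_0$ with the largest $|\tilde u_i|$. With these values in decreasing order, set
$$
\hat\gamma=\frac{\log2}{|\tilde u|_{(\lceil r_0/2\rceil)}-|\tilde u|_{(r_0)}}.
$$
From $n_0$ more observations, retain the $r_0$ with the smallest $U_i/\{(1-U_i)\cosh(\hat\gamma\tilde u_i)\}$, where the $U_i$ are independent uniform variables. Let $\hat\omega$ be the largest of these $r_0$ values.
3. **Main fit.** Compute $\ell_j$ and $d$ from (3.2) at a target value $\bar N$. Apply Section 2.1 to $n-5n_0$ observations, with $\boldsymbol D=0$ and basis $\{\kappa_j^{-1/2}\phi_j\}_{j\le d}$. Stop sampling if the total retained reaches $r$. Multiply the $j$th coefficient by $\ell_j$ and project onto $\Theta$ to obtain $\breve\beta$.

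These steps form a screening scheme of size $r$.

### 3.3 Exact minimax risk

**Theorem 5.** *Assume (H.1), (H.2), (H.5) and (H.7).*

*(1) (Powered LPRE) Use (2.1) with $\gamma=\alpha h(q)$ and $\bar N=r\gamma^2/11$, for a sufficiently small constant $\alpha$. Then*
$$
\sup_\Theta\mathrm E\|\breve\beta-\beta\|_2^2=O\{\mathcal R(rh(q)^2)\}.
$$
*Under (H.6), this is the minimax rate.*

*(2) (Capped LPRE) Let $q\to0$ and let $h$ be slowly varying. Use (2.2) with $\hat\gamma$, $\hat\omega$ and $\bar N=r\hat\gamma^2$, none of which requires knowledge of $f$. Then*
$$
\sup_\Theta\mathrm E\|\breve\beta-\beta\|_2^2\sim\mathfrak M(n,r)\sim\mathcal R(rh(q)^2).
$$

*(3) (General errors) Under (H.6), whether or not $q\to0$,*
$$
\mathfrak M(n,r)\sim\mathcal R\big(nI(r/n)\big).
$$

## 4. Examples

Cases R1–R3 are error distributions from the simulations of Yan and Li (2023). Throughout, $r/n\to0$.

**R1: $u\sim N(0,1)$.** Here $h(q)\sim\{2\log(1/q)\}^{1/2}$ and $\bar h(\gamma)=\gamma/\{2\Phi(\gamma)-1\}$, where $\Phi$ is the normal distribution function.

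| Method | Asymptotic effective sample size |
|---|---|
| LS, uniform sampling | $r$ |
| LS, optimal probabilities | $1.57\,r$ |
| LPRE, optimal probabilities | $2.15\,r$ |
| LPRE with the best power | $r\log(n/r)$ |
| Capped LPRE (minimax) | $2r\log(n/r)$ |

**R2: $u\sim U(-2,2)$.** Here $h(q)=1/(2q)$ and (H.6) fails. For $r\ge n^{4/5}$, Theorem 5(1) gives risk $O\{\mathcal R(n^2/r)\}$, which is of smaller order than the usual full-data rate $\mathcal R(n)$.

**R3: $f(x)\propto\exp(-2\cosh x)$.** Ordinary LPRE is maximum likelihood here, yet its effective sample size is only of order $r$. Since $h(q)\sim\log(1/q)$, capped LPRE attains the optimal value $r\log^2(n/r)$.

**Polynomial edges.** If $f(x)\propto(1-x^2)_+^k$ with $k>1$, then (H.6) holds and $N_*\asymp r(n/r)^{2/(k+1)}$.

These comparisons are asymptotic, and we report no simulations. Theorem 5 treats $(\kappa_j,\phi_j)$ and $\Theta$ as known. Asymmetric errors, including their case R4, are not covered.

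## Supplementary Materials

Positive constants $c,C$ may change from line to line.

### S.1 Preliminaries

Under (H.2), $f$ is nonincreasing on $[0,\infty)$ and $x\mapsto\mathrm P(u>x)$ is log-concave. Hence $qh(q)$ is nondecreasing and $h(q)$ is nonincreasing. Moreover, for $x\ge0$ with $G(x)>0$ and all real $v$,
$$
\mathrm P(u>x+v)\le\mathrm P(u>x)\exp\{-v\,h(G(x))\}. \tag{S.1}
$$

Suppose $f$ is absolutely continuous. Then $s$ is odd and nondecreasing, and $\mathrm E\{|s(u)|;|u|>x_q\}=qh(q)$. This gives $s(x_q)\le h(q)$. Together with Cauchy–Schwarz, it yields
$$
qh(q)^2\le I(q),\qquad I(q)-I(q')\le\int_{q'}^qh(v)^2\,\mathrm dv\quad(0\le q'<q). \tag{S.2}
$$
The function $I(q)=\int_0^qs(x_v)^2\,\mathrm dv$ is concave, and it bounds $\mathrm E\{s(u)^2;E\}$ for every event $E$ of probability at most $q$. Under (H.6), taking $q'=\tau q$ for a small fixed $\tau$ shows that $I(q)\asymp qh(q)^2$.

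If $h$ is slowly varying, then $f(x_q)\to0$, so $f$ is absolutely continuous. Karamata's theorem and (S.2) give $I(q)\sim qh(q)^2$, which implies (H.6). Since $\mathrm dx_q/\mathrm dq=-1/\{qh(q)\}$, we also have, locally uniformly in $\tau>0$ and $x\in\mathbb R$,
$$
h(q)(x_{\tau q}-x_q)\to\log(1/\tau),\qquad q^{-1}G\{x_q+x/h(q)\}\to e^{-x}. \tag{S.3}
$$

We use Rosenthal's inequality in Hilbert space (Pinelis (1994)): for independent centered $Y_i$ and $p\ge2$,
$$
\mathrm E\Big\|\sum Y_i\Big\|^p\le C_p\Big\{\Big(\sum\mathrm E\|Y_i\|^2\Big)^{p/2}+\sum\mathrm E\|Y_i\|^p\Big\}.
$$

### S.2 Proof of Theorem 1

Put $v_i=\langle X_i,\beta-\boldsymbol B^T\boldsymbol\theta_D\rangle$ and $v_i^0=\langle X_i,\beta-\beta_0\rangle$. By (H.1) and (H.4), the variables $v_i/\sigma$, $n^\nu\gamma v_i^0$ and $\|\boldsymbol B_i\|/\sqrt d$ have bounded sub-Gaussian norms. By (H.3),
$$
e^{-2\gamma|v_i^0|}\le\pi(u_i)/\pi_i\le e^{2\gamma|v_i^0|}. \tag{S.4}
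$$
Hölder's inequality gives $\mathrm E(w^2/\pi)\le C/q$.

Suppose that $\|g(u,X)\|\le w(u)F(X)$. For $l\in\{2,p\}$, (S.4) and independence give $\mathrm E\|R_i\pi_i^{-1}g\|^l\le Cq^{1-l}\|F\|_{L^{2p}}^l$. Rosenthal's inequality then yields
$$
\Big\|\frac1n\sum_i\frac{R_i}{\pi_i}g(u_i,X_i)-\mathrm Eg\Big\|_{L^p}\le Cr^{-1/2}\|F\|_{L^{2p}}. \tag{S.5}
$$

Define
$$
\boldsymbol\xi=\frac1{nA}\sum_i\frac{R_i}{\pi_i}\rho'(u_i)\boldsymbol B_i,\qquad \boldsymbol H=\frac1{nA}\sum_i\frac{R_i}{\pi_i}\rho''(u_i)\boldsymbol B_i\boldsymbol B_i^T,
$$
$$
\boldsymbol\zeta=\frac1{nA}\sum_i\frac{R_i}{\pi_i}\{\rho'(u_i+v_i)-\rho'(u_i)\}\boldsymbol B_i-\mathrm E(v_1\boldsymbol B_1).
$$
Since $\mathrm E(v_1\boldsymbol B_1)=\boldsymbol\theta-\boldsymbol\theta_D=\boldsymbol D\boldsymbol\theta_D$, we have $-\nabla L^*(\boldsymbol\theta_D)=\boldsymbol\xi+\boldsymbol\zeta$.

Clearly $\mathrm E\boldsymbol\xi=0$ and $\mathrm E\boldsymbol H=\boldsymbol I$. For a unit vector $\boldsymbol e$, (S.4) places $N\,\mathrm{Var}(\boldsymbol e^T\boldsymbol\xi)$ between the two numbers $\mathrm E\{(\boldsymbol e^T\boldsymbol B_1)^2\exp(\pm2\gamma|v_1^0|)\}$. Both are $1+O(n^{-\nu})$, which proves the covariance claim.

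Next, the inequality
$$
|\rho'(u+v)-\rho'(u)-\rho''(u)v|\le2\gamma v^2e^{2\gamma|v|}\rho''(u)
$$
gives $\|\mathrm E\boldsymbol\zeta\|\le C\gamma\sigma^2\sqrt d\le Cn^{-4\nu}\sigma$. Apply (S.5) to $\boldsymbol\xi$, $\boldsymbol H$ and $\boldsymbol\zeta$, with $F$ equal to $\|\boldsymbol B_1\|/\gamma$, $\|\boldsymbol B_1\|^2$ and $|v_1|e^{2\gamma|v_1|}\|\boldsymbol B_1\|$, respectively. Note that $d/\sqrt r\le\gamma\sigma\sqrt d\le n^{-4\nu}$. Markov's inequality and the sub-Gaussian bounds show that, with probability at least $1-Cn^{-\nu p}$,
$$
\|\boldsymbol\xi\|\le n^\nu\sigma,\qquad \|\boldsymbol\zeta\|\le n^{-3\nu}\sigma,\qquad \|\boldsymbol H-\boldsymbol I\|_{\rm op}\le n^{-3\nu},
$$
$$
\max_i|v_i|\le n^\nu\sigma,\qquad \max_i\|\boldsymbol B_i\|\le n^\nu\sqrt d.
$$

Work on this event. On the ball $\|\boldsymbol\vartheta-\boldsymbol\theta_D\|\le5n^\nu\sigma$, each residual differs from $u_i$ by at most $6n^{-2\nu}/\gamma$. Thus $\nabla^2L^*-\boldsymbol D$ lies between $\exp(\pm12n^{-2\nu})\boldsymbol H$, and so within $Cn^{-2\nu}$ of $\boldsymbol I$.

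For large $n$, the radial derivative of $L^*$ is therefore positive on the boundary of the ball. By convexity, the unique minimizer lies inside. Integrating the Hessian gives
$$
(\boldsymbol I+\boldsymbol D+\boldsymbol E)(\tilde{\boldsymbol\theta}-\boldsymbol\theta_D)=\boldsymbol\xi+\boldsymbol\zeta,\qquad \|\boldsymbol E\|_{\rm op}\le Cn^{-2\nu}.
$$
Hence $\boldsymbol\Delta=(\boldsymbol I+\boldsymbol D)^{-1}\{\boldsymbol\zeta-\boldsymbol E(\tilde{\boldsymbol\theta}-\boldsymbol\theta_D)\}$ has norm at most $Cn^{-\nu}\sigma$. ∎

### S.3 Proof of Theorem 2

For any loss,
$$
\max\Big\{\frac{(\mathrm E|\rho'|)^2}q,\ \mathrm E\rho'^2\Big\}\le\inf_{\mathrm E\pi\le q}\mathrm E\frac{\rho'^2}\pi\le\frac{(\mathrm E|\rho'|)^2}q+\mathrm E\rho'^2. \tag{S.6}
$$
The lower bound uses Cauchy–Schwarz and $\pi\le1$. The upper bound uses $\pi=\min(1,q|\rho'|/\mathrm E|\rho'|)$. Thus $N_\gamma/r\to(\mathrm E\rho''/\mathrm E|\rho'|)^2$. This limit is $\bar h(\gamma)^2$, because $\mathrm E|\rho'|=\int_0^\infty\rho''G$.

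Now $\bar h(\gamma)$ is the mean of the nondecreasing function $2f/G$ under the density proportional to $G(x)\cosh(\gamma x)$. For $\gamma'>\gamma$, the ratio $\cosh(\gamma'x)/\cosh(\gamma x)$ is strictly increasing on $x>0$. The mean therefore increases strictly unless $2f/G$ is constant, which is the Laplace case. ∎

### S.4 Proof of Theorem 3

Throughout, $Y=\gamma(|u|-x_q)$.

*Parts (1) and (2).* Let $z=q\cosh(\gamma u)/M(\gamma)$. Then $\mathrm Ez=q$, $\pi=\min(1,z)$ and $w\le2z/q$. Consequently,
$$
\mathrm E(w^p\pi^{1-p})\le(2/q)^p(q+\mathrm Ez^p),\qquad \frac{r\gamma^2}N\le\frac1q\mathrm E\frac{z^2}\pi\le1+\frac{\mathrm Ez^2}q. \tag{S.7}
$$
Put $K=\mathrm Ee^Y/q\ge1$, so that $z\le2e^Y/K$. By (S.1), $\mathrm P(Y>x)\le qe^{-x/\alpha}$ for $x\ge0$. Splitting at $Y=0$ gives, for $p\alpha<1$,
$$
\frac{\mathrm Ez^p}q\le(2/K)^{p-1}+\frac{(2/K)^p}{1-p\alpha}.
$$
This is bounded, and it is at most $10$ when $p=2$ and $\alpha\le1/4$. Part (1) follows.

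Under slow variation, (S.3) gives $K\ge e^{-\alpha x}G(x_q-x/h)/q\to e^{(1-\alpha)x}$ for every $x>0$. Hence $K\to\infty$, which proves part (2).

*Part (3).* Let $\Lambda=\log(1/q)$. Laplace's method gives $h\sim(k\Lambda)^{1/l}$, and $\log M(\gamma)\sim\gamma^l/l$ as $\gamma\to\infty$. With $\gamma_*^l=l\Lambda/(2^l-2)$, it follows that
$$
\log\{M(2\gamma)/M(\gamma)^2\}=\{1+o(1)\}\Lambda(\gamma/\gamma_*)^l\qquad(\gamma\to\infty).
$$
Fix $\delta\in(0,1)$ and consider three cases.

- At $\gamma=(1-\delta)\gamma_*$, we have $\mathrm Ez^2/q\le qM(2\gamma)/M(\gamma)^2\to0$. By (S.7), design (2.1) has $N\ge\{1-o(1)\}r\gamma^2$.
- For $\gamma\le(1+\delta)\gamma_*$, (S.6) and the monotonicity of $\bar h$ give $N_\gamma\le r\bar h((1+\delta)\gamma_*)^2$. Here $\bar h(\gamma)\sim\gamma$, since $M(\gamma)-1\le\mathrm E|\sinh\gamma u|\le M(\gamma)$.
- For $\gamma\ge(1+\delta)\gamma_*$, the other lower bound in (S.6) gives $N_\gamma/r\le2\gamma^2M(\gamma)^2/[q\{M(2\gamma)-1\}]$. This tends to zero uniformly.

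Thus $\sup_\gamma N_\gamma\sim r\gamma_*^2$. Finally, $(\gamma_*/h)^l\to(l-1)/(2^l-2)$.

*Part (4).* Now let $z=\omega\cosh(\gamma x)$. Then
$$
\rho'=\gamma\pi\tanh(\gamma x),\qquad \rho''=\gamma^2\frac{z+\omega^2}{(1+z)^2},\qquad \gamma^2\pi(1-\pi)\le\rho''\le\gamma^2\pi .
$$
The Lipschitz conditions in (H.3) follow from $|z'|\le\gamma z$.

We claim that $\mathrm E\pi^2=o(q)$. Put $\omega_1=\omega e^{\gamma x_q}/2$, so that $\omega_1e^Y\le z(u)\le2\omega_1e^Y$. By (S.3), $\mathrm P(Y>x)/q\to e^{-x}$ for every real $x$. If $\omega_1\ge c$ along a subsequence, then along it
$$
\liminf\frac{\mathrm E\pi}q\ge\int_{-\infty}^\infty\frac{ce^x}{1+ce^x}e^{-x}\,\mathrm dx=\infty,
$$
which is a contradiction. Hence $\omega_1\to0$. For every $x$ we have $\mathrm E\pi^2\le2\omega_1e^x\mathrm E\pi+\mathrm P(Y>x)$, so $\limsup\mathrm E\pi^2/q\le e^{-x}$. This proves the claim.

Therefore $A\sim\gamma^2q$, $\mathrm E(\rho'^2/\pi)\le\gamma^2\mathrm E\pi$ and $w\le C\pi/q$. Both assertions follow. ∎

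### S.5 Proof of Theorem 4

The main step is to show that the discarded observations contribute negligible information. Bounding their contribution by the number of possible outputs is inspired by work on communication constraints (Barnes, Han and Özgür (2020)).

**Lemma 1.** *Under the assumptions of Theorem 4, fix a screening scheme, its seed and $\beta$. Put $T=(\mathcal S,W_{\mathcal S})$ and*
$$
V_{ij}=\mathrm E\{s(u_i)Z_{ij}\mid T\},\qquad \mathcal I_j=\mathrm E\Big(\sum_iV_{ij}\Big)^2 .
$$
*If $d\ge n^c$ and $0\le a_j\le1$, then*
$$
\sum_{j\le d}a_j(\mathcal I_j-N_*)\le o(dN_*),
$$
*uniformly in the scheme, the seed, $\beta$ and the $a_j$.*

*Proof.* By (3.1), the discarded observations are independent given $T$. Each follows its original law conditioned on the set $E_i=\{W:g_{\mathcal S,i}(W_{\mathcal S},W)=1\}$. Let $P_i$ be the probability of this set under the original law.

Variances of sums over $i$ are thus additive both unconditionally and given $T$. Subtracting the two identities gives
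$$
\mathcal I_j=\sum_i\mathrm EV_{ij}^2 .
$$
Also by (3.1), each possible list contributes at most one to $\mathrm E\prod_{i\notin\mathcal S}P_i^{-1}$. There are at most $(n+1)^r$ lists, so Jensen's inequality gives
$$
\mathrm E\sum_{i\notin\mathcal S}\log(1/P_i)\le r\log(n+1). \tag{S.8}
$$
For any random index set $\mathcal A$ with $\mathrm E|\mathcal A|\le Kr$, where $K\ge1$, concavity of $I$ gives
$$
\mathrm E\sum_{i\in\mathcal A}s(u_i)^2\le\sum_iI\{\mathrm P(i\in\mathcal A)\}\le KN_*. \tag{S.9}
$$
Concavity also gives $N_*\ge rI(1)$. Write $\boldsymbol V_i=(V_{ij})_{j\le d}$ and $\boldsymbol Z_i=(Z_{ij})_{j\le d}$. We split the indices into three classes determined by $T$.

*(a) Retained indices, and discarded indices with $\log(1/P_i)>\log^2n$.* By (S.8), their expected number is at most $\{1+o(1)\}r$. With $Q_i=\sum_ja_jZ_{ij}^2$, Jensen's inequality gives $\sum_ja_jV_{ij}^2\le\mathrm E\{s(u_i)^2Q_i\mid T\}$. Bernstein's inequality gives
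$$
\mathrm E\Big(Q_i-\sum_ja_j-d^{3/4}\Big)_+\le Cd\,e^{-c\sqrt d}.
$$
By (S.9) and the independence of $u_i$ and $Q_i$, this class contributes at most
$$
\{1+o(1)\}N_*\Big(\sum_ja_j+d^{3/4}\Big)+CnI(1)d\,e^{-c\sqrt d}=N_*\sum_ja_j+o(dN_*).
$$

*(b) Other discarded indices with $P_i<1/2$.* Their expected number is at most $Cr\log n$. For every unit vector $\boldsymbol e$, sub-Gaussianity and Jensen's inequality give
$$
\mathrm E\{(\boldsymbol e^T\boldsymbol Z_i)^2\mid T\}\le C\log(2/P_i)\le C\log^2n.
$$
By Cauchy–Schwarz, $\|\boldsymbol V_i\|^2\le C\log^2n\cdot\mathrm E\{s(u_i)^2\mid T\}$. By (S.9), this class contributes $O(N_*\log^3n)$.

*(c) Discarded indices with $P_i\ge1/2$.* The score $s(u_i)\boldsymbol Z_i$ has mean zero, so its integral over $E_i$ is minus its integral over the complement. Cauchy–Schwarz in each direction gives
$$
\|\boldsymbol V_i\|^2\le I(1)(1-P_i)/P_i^2\le4I(1)\log(1/P_i).
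$$
By (S.8), this class contributes $O(N_*\log n)$.

Since $\log^3n=o(d)$, the lemma follows. ∎

We now use the van Trees approach to Pinsker's bound; see Gill and Levit (1995) for the inequality. We may condition on the seed and, by projection, assume that $\hat\beta\in\Theta$. Take $N=N_*$ in (3.2) and fix $\delta\in(0,1)$.

Let $\eta_j$ be independent, with mean zero, variance one, and a common compactly supported $C^1$ density of Fisher information at most $1+\delta$. Put a prior on $\theta_j=\kappa_j^{1/2}\beta_j$ by setting
$$
\theta_j=\Big\{\frac{(1-\delta)\ell_j}{N(1-\ell_j)}\Big\}^{1/2}\eta_j\quad(j\le d),\qquad \theta_j=0\quad(j>d).
$$
By (3.2), $\sum_jj^{2b}\beta_j^2$ has mean $(1-\delta)L$, and each term is $O(1/d)$. Hoeffding's inequality gives $\mathrm P(\beta\notin\Theta)\le e^{-cd}$. The loss is bounded under the prior, so the maximal risk is at least the Bayes risk minus $Ce^{-cd}$.

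Let $\lambda_j$ be the prior density of $\theta_j$, let $J_j$ be its Fisher information, and put $\hat\theta_j=\kappa_j^{1/2}\hat\beta_j$. Integration by parts in the full-data model gives
$$
\mathrm E\Big[(\hat\theta_j-\theta_j)\Big\{\sum_is(u_i)Z_{ij}+\frac{\lambda_j'}{\lambda_j}(\theta_j)\Big\}\Big]=1 .
$$
Conditioning on $(T,\beta)$ replaces the sum by $\sum_iV_{ij}$, which is centered given $\beta$. By Cauchy–Schwarz, $\mathrm E(\hat\theta_j-\theta_j)^2\ge1/(\bar{\mathcal I}_j+J_j)$, where $\bar{\mathcal I}_j$ is the prior mean of $\mathcal I_j$. By convexity of $x\mapsto1/(x+J_j)$, the Bayes risk is at least
$$
\sum_{j\le d}\frac1{\kappa_j(N+J_j)}-\sum_{j\le d}\frac{\bar{\mathcal I}_j-N}{\kappa_j(N+J_j)^2}.
$$
The first sum is at least $\frac{1-\delta}{1+\delta}\mathcal R(N)$. The weights in the second are at most $Cd^{2a}/N^2$, so Lemma 1 bounds it above by $o(d^{2a+1}/N)=o\{\mathcal R(N)\}$. Letting $\delta\to0$ completes the proof. ∎

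### S.6 Proof of Theorem 5

Write $h=h(q)$, and note that $h\ge2f(0)>0$. Call an event *typical* if its complement has probability $O(n^{-K})$ for every $K$, uniformly over $\Theta$.

*The pilot.* By Rosenthal's inequality and $a+b>1$, every fixed $L^p$ norm of $\|\beta_0-\beta\|_\Gamma$ is $O(r_0^{-1/3})$. By (H.5) and (H.7), the event $h\|\beta_0-\beta\|_\Gamma\le n^{-2\nu}$ is typical if $\nu>0$ is small.

*A common risk bound.* Suppose that $\gamma\asymp h$ and $\bar N\asymp rh^2$. The squared approximation error in the main fit is
$$
\sum_{j>d}\kappa_j\beta_j^2\le Cd^{-2a-2b}\asymp d/\bar N .
$$
Hence $\sigma^2\le Cd/\bar N$ and
$$
\gamma\sigma\sqrt d\le Cd/\sqrt r\le Cr^{3/(2m)-1/2}.
$$
Since $m>3$, (H.4) holds given a typical pilot, for some $\nu$ depending only on $a,b,c_0$. Fix $p\ge\max(2,3/\nu)$.

Suppose further that the design satisfies (H.3) for this $p$, and that
$$
N(\rho,\pi)\ge\{1-o(1)\}\bar N,\qquad \mathrm E\pi(\tilde u)\le q\{1+o(1/\log n)\}.
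$$
By (S.4), the second condition holds whenever $\mathrm E\pi(u)\le q$. For large $n$, the main fit then retains at most $r-4r_0$ observations on average, while at least $r-3r_0$ places remain. By Bernstein's inequality, the budget is typically not exhausted.

Apply Theorem 1 conditionally on the earlier batches, noting that $n-5n_0\sim n$. Outside an event of probability $O(n^{-3})$,
$$
\|\breve\beta-\beta\|_2\le\Big\|\sum_j\{(\ell_j-1)\beta_j+\ell_j\kappa_j^{-1/2}\xi_j\}\phi_j\Big\|_2+Cd^an^{-\nu}\sigma .
$$
The square of the last term is $o\{\mathcal R(\bar N)\}$. By (3.2), the mean square of the first term is at most
$$
\mu^2L+\frac{1+o(1)}{\bar N}\sum_j\frac{\ell_j^2}{\kappa_j}=\{1+o(1)\}\mathcal R(\bar N).
$$
The loss is bounded and $\mathcal R(\bar N)\ge cn^{-3/2}$, so the exceptional event is negligible. Thus
$$
\sup_\Theta\mathrm E\|\breve\beta-\beta\|_2^2\le\{1+o(1)\}\mathcal R(\bar N). \tag{S.10}
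$$

*Part (1).* Take $\alpha<\min(1/4,1/p)$, and apply Theorem 3(1) and (S.10). Under (H.6), $rh^2\asymp N_*$, so Theorem 4 gives the matching lower bound.

*Part (2).* By Chernoff's inequality, the $j$th smallest of $n_0$ uniform variables is typically $(j/n_0)\{1+O(r_0^{-1/3})\}$ for $j=\lceil r_0/2\rceil$ and $j=r_0$. Also, $h\max_i|\tilde u_i-u_i|\le n^{-\nu}$ over the later batches is typical. Hence (S.3) shows that $\hat\gamma/h$ typically lies within a deterministic $o(1)$ of one.

Given $\beta_0$ and $\hat\gamma$, the priorities defining $\hat\omega$ have distribution function $\omega\mapsto\mathrm E\pi(\tilde u)$, with $\pi$ as in (2.2). Its value at $\hat\omega$ is the $r_0$th of $n_0$ uniform order statistics, so it is typically $q\{1+O(r_0^{-1/3})\}$. By (S.4), also $\mathrm E\pi(u)/q\to1$.

Theorem 3(4) and (S.10) therefore apply uniformly on these events. Since $\bar N\sim rh^2\sim N_*$, Theorem 4 completes this part.

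*Part (3).* We smooth the tail of the score. Fix a small $\tau>0$, and put $\bar x=x_{\tau q}$ and $\gamma=h/\tau^2$. On $[0,\bar x]$, the hazard rate is at most $h(\tau q)\le\tau\gamma$. Let $\varphi(x)=\frac\gamma2e^{-\gamma|x|}$ and define
$$
\psi(x)=\mathrm{sign}(x)\,s(|x|\wedge\bar x)\,1\{|x|>x_q\},
$$
$$
\rho'=\psi*\varphi,\qquad \pi=(1-\tau)\,1\{|\cdot|>x_q\}*\varphi .
$$
The function $\psi$ is nondecreasing and $|\psi|\le\tau\gamma$. Both $\rho''$ and $\pi$ are convolutions of $\varphi$ with positive measures, so their logarithms are $\gamma$-Lipschitz.

Let $\chi$ be independent of $u$, with density $\varphi$. For $0\le x\le\bar x$, we have
$$
\mathrm P(|u+\chi|>x)\le\frac{G(x)}{1-\tau},\qquad (f*\varphi)(x)\ge(1-\tau)f(x). \tag{S.11}
$$
The first bound follows from (S.1) and $\mathrm Ee^{\tau\gamma\chi}=(1-\tau^2)^{-1}$. For the second, the monotonicity of $f$ and of the hazard rate gives
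$$
2f(x+v)\ge2f(x+|v|)\ge h(G(x))\{G(x)-2|v|f(x)\}\ge2f(x)(1-\tau\gamma|v|),
$$
and $\mathrm E|\chi|=1/\gamma$.

Almost everywhere, $\psi^2$ is a positive mixture of the indicators $1\{|\cdot|>x\}$ with $x\le\bar x$. Hence (S.11) and Cauchy–Schwarz give $\mathrm E\pi(u)\le q$ and
$$
\mathrm E\frac{\rho'^2}\pi\le\frac{\mathrm E\psi(u+\chi)^2}{1-\tau}\le\frac{\mathrm E\psi(u)^2}{(1-\tau)^2}.
$$
The measure $\mathrm d\psi$ is supported in $[-\bar x,\bar x]$, so
$$
A=\int(f*\varphi)\,\mathrm d\psi\ge(1-\tau)\mathrm E\{s(u)\psi(u)\}\ge(1-\tau)\mathrm E\psi(u)^2 .
$$
Since $\mathrm E\psi(u)^2\ge I(q)-I(\tau q)$, we obtain
$$
N(\rho,\pi)\ge\bar N:=(1-\tau)^4\,n\{I(q)-I(\tau q)\}.
$$

For small fixed $\tau$, (H.6) gives $\bar N\asymp rh^2$ and $A\ge c_\tau q\gamma^2$. Also, $\rho''+\gamma|\rho'|\le2\gamma\,|\psi|*\varphi\le C\gamma^2\pi$. Thus $w\le C_\tau\pi/q$, and (H.3) holds for every $p$.

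Now (S.10) applies. By (H.6), $\bar N/N_*\to1$ uniformly in $n$ as $\tau\to0$. Together with Theorem 4, this proves part (3). ∎
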